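# LOCALLY MINIMAL TOURS IN CONTINUOUS REFORMULATIONS OF THE EUCLIDEAN TSP: A SHARP THRESHOLD FOR RANDOM CITIES IN A DISC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Valkonen and Kärkkäinen gave two continuous reformulations of the Euclidean travelling salesperson problem (TSP). In both, every tour is a local minimiser when the penalty parameter $\lambda$ is below $1/2$. We determine how far increasing $\lambda$ remedies this, for $n$ independent uniform cities in the unit disc. With high probability, the last tour ceases to be a local minimiser at $\lambda=(1+o(1))(n/(2\pi\log n))^{1/3}$. From $\lambda=1/2$ up to any fixed proper fraction of this threshold, $(n/\lambda^3)^ne^{-O(n)}$ tours are local minimisers. Nearly all of them have length of order $n/\lambda$, and none is shorter than $\sqrt{n\lambda}$. The main step is a sharp threshold for Hamiltonian cycles with small turning angles.

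**Mathematics Subject Classification.** 90C26, 90C27, 60D05, 05C45.

**Keywords and phrases.** Euclidean TSP, local minimiser, penalty parameter, angle-restricted tour.

## 1. INTRODUCTION

We study the local minimisers of two continuous reformulations of the Euclidean TSP, both due to Valkonen and Kärkkäinen [14]. In each, a clustering objective draws $n$ movable points towards the $n$ cities, and $\lambda$ times the length of the closed path through these points is added as a penalty. For small $\lambda>0$, the global minimisers are the optimal tours. However, for $\lambda<1/2$ all $n!$ tours are strict local minimisers. The remedy suggested in [14] is to increase $\lambda$, so that local minima disappear. Most experiments there use $\lambda=1$, and the conclusions propose methods that admit larger values.

We find the limits of this remedy for $n$ independent uniform cities in the unit disc, where the optimal tour has length of order $\sqrt n$ [4]. Our theorems concern those local minimisers that are tours, and hold with high probability. Such minimisers exist until $\lambda$ reaches $(1+o(1))\Lambda_n$, where
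$$\Lambda_n\triangleq\Big(\frac{n}{2\pi\log n}\Big)^{1/3}.$$
For $1/2\le\lambda\le\kappa\Lambda_n$, with $\kappa<1$ fixed, their number is $(n/\lambda^3)^ne^{-O(n)}$. Moreover, the short tours disappear first. Every surviving tour is longer than the optimum by a factor of order at least $\sqrt\lambda$. For nearly all of them the factor has order $\sqrt n/\lambda$, which exceeds $n^{1/6}$ throughout this range.

Whether a tour is a local minimiser is decided by its largest turning angle. We show that the least possible value of this angle is $(1+o(1))/\Lambda_n$. The sharpest corner of the convex hull forces that much. The work lies in showing that a tour through all the cities needs asymptotically no more.

Tours with restricted angles were studied by Fekete and Woeginger [9], and their total turning by Aggarwal *et al.* [1]. Every finite planar set has a spanning path with turning angles at most $8\pi/9$ [3]. For random points, Dumitrescu, Pach and Tóth [8] treat the constraint opposite to ours, with all turning angles close to $\pi$. The closest quantitative results that we know are the order $n^{2/3}$ of the shortest curve of bounded curvature through random points [13], and of the number of their convex layers [5]. We use the same parabolic scaling as [13], but a curve may turn between the cities, whereas a tour may not. We know of no earlier determination of even the order of the least maximal turning angle for random points.

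Our division into sparse and dense cells is borrowed from work on Hamiltonian cycles in random geometric graphs [2,6]. There a cell is a clique, and can be visited in one pass. Here it cannot, and we use Dilworth's theorem [7] instead. Bounds on turning in terms of a length penalty also appear in the average-distance problem [12].

Section 2 states the theorems. Section 3 gives two obstructions to the existence of locally minimal tours, and Section 4 the matching construction. We combine these in Section 5 and conclude in Section 6. Two standard estimates are kept for Appendix A.

## 2. TOURS AS LOCAL MINIMISERS

Let $a_1,\dots,a_n$, $n\ge4$, be distinct cities in the closed unit disc $D\subset\mathbb R^2=\mathbb C$. For $\bar p=(p_1,\dots,p_n)\in\mathbb R^{2n}$, with indices taken cyclically, set
$$f_{\rm TSP}(\bar p)\triangleq\sum_i\|p_i-p_{i+1}\|,\qquad f_{\rm KM}(\bar p)\triangleq\sum_k\min_i\|a_k-p_i\|,$$
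$$f_{\rm MO}(\bar p)\triangleq\sum_{i,k}\|a_k-p_i\|-\frac12\sum_{i,j}\|p_i-p_j\|.$$
The reformulations of [14] minimise $f_{\rm KM}+\lambda f_{\rm TSP}$ and $f_{\rm MO}+\lambda f_{\rm TSP}$. We write $F_\lambda$ for either one. A *tour* is a permutation $\sigma$, identified with $\bar a_\sigma\triangleq(a_{\sigma1},\dots,a_{\sigma n})$. Its length is $L(\sigma)\triangleq f_{\rm TSP}(\bar a_\sigma)$.

**Definition 2.1.** The *turning angle* $\tau_i\in[0,\pi]$ of $\sigma$ is the angle between the vectors $a_{\sigma i}-a_{\sigma(i-1)}$ and $a_{\sigma(i+1)}-a_{\sigma i}$. We put $\tau(\sigma)\triangleq\max_i\tau_i$ and $\tau^*\triangleq\min_\sigma\tau(\sigma)$. The set of tours that locally minimise $F_\lambda$ is $\mathcal T_\lambda$, and $\lambda^*\triangleq\sup\{\lambda\mid\mathcal T_\lambda\ne\emptyset\}$.

The next lemma extends the first-order calculation of [14], Sections 2 and 3, to all $\lambda>0$.

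**Lemma 2.2.** *If $2\lambda\sin(\tau(\sigma)/2)<1$, then $\bar a_\sigma$ is a strict local minimiser of $F_\lambda$. Conversely, if $\sigma\in\mathcal T_\lambda$, then $2\lambda\sin(\tau(\sigma)/2)\le1$ and $L(\sigma)\le n/\lambda$.*

*Proof.* For small $\bar v$ we have $f_{\rm KM}(\bar a_\sigma+\bar v)=\sum_i\|v_i\|$. The function $f_{\rm MO}(\bar a_\sigma+\bar v)-\sum_i\|v_i\|$ is smooth near $0$. Its gradient vanishes at $0$, where the attraction of $a_{\sigma j}$ on $p_i$ cancels the repulsion of $p_j$, for $j\ne i$. In both cases, therefore,
$$F_\lambda(\bar a_\sigma+\bar v)-F_\lambda(\bar a_\sigma)=\sum_i\big(\|v_i\|+\lambda g_i^Tv_i\big)+O(\|\bar v\|^2),$$
with $g_i\triangleq\nabla_{p_i}f_{\rm TSP}(\bar a_\sigma)$. This gradient is the difference of two unit vectors at angle $\tau_i$, so $\|g_i\|=2\sin(\tau_i/2)$. The claims on angles follow. For $\sigma\in\mathcal T_\lambda$, homogeneity gives $L(\sigma)=\sum_ig_i^Ta_{\sigma i}\le n/\lambda$. $\square$

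In particular, $\lambda^*=1/(2\sin(\tau^*/2))$ for both reformulations.

**Assumption 2.3.** The cities are independent and uniformly distributed in $D$.

This assumption is in force from now on, and "w.h.p." means with probability tending to one as $n\to\infty$. For a given $\lambda$, equality in the angle condition has probability zero. Almost surely, then, $\mathcal T_\lambda$ is the same for both reformulations and consists of strict local minimisers.

**Theorem 2.4.** *Under Assumption 2.3, $\lambda^*/\Lambda_n\to1$ and $\tau^*\Lambda_n\to1$ in probability.*

**Theorem 2.5.** *Suppose Assumption 2.3 holds, and let $\kappa\in(0,1)$. There are $c,C>0$, depending only on $\kappa$, such that for every sequence $\lambda=\lambda(n)\in[1/2,\kappa\Lambda_n]$ the following hold w.h.p.*

(i) *$(cn/\lambda^3)^n\le\#\mathcal T_\lambda\le(n/\lambda^3)^n$.*

(ii) *Every $\sigma\in\mathcal T_\lambda$ satisfies $\sqrt{n\lambda}\le L(\sigma)\le n/\lambda$.*

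(iii) *All but at most a fraction $2^{-n}$ of the tours in $\mathcal T_\lambda$ satisfy $L(\sigma)\ge cn/\lambda$.*

(iv) *Some $\sigma\in\mathcal T_\lambda$ satisfies $L(\sigma)\le C(\sqrt{n\lambda}+\lambda^2\log n)$.*

Thus the upper bound in (ii) has the right order in the whole range, and the lower bound does so at least for $\lambda^3\le n/\log^2n$.

## 3. TWO OBSTRUCTIONS

The first obstruction is a shortage of short, nearly straight paths.

**Lemma 3.1.** *Let $\lambda=\lambda(n)\in[1/2,n]$ and $\ell=\ell(n)>0$. W.h.p., fewer than $(\ell^2/(\lambda n))^{n-1}$ tours in $\mathcal T_\lambda$ have length at most $\ell$.*

*Proof.* By Lemma 2.2 and $\sin(\tau/2)\ge\tau/\pi$, tours in $\mathcal T_\lambda$ have $\tau(\sigma)\le\pi/(2\lambda)$. Fix $\sigma$, and expose its first $k\triangleq n-1$ edges one at a time, in polar coordinates. Each has conditional density at most $1/\pi$. The first direction is unrestricted, and each later one is confined to an interval of length $\pi/\lambda$. The expected number of tours in question is therefore at most
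$$n!\,\frac{2\pi(\pi/\lambda)^{k-1}}{\pi^k}\int_{r_i\ge0,\ \sum r_i\le\ell}r_1\cdots r_k\,dr=2n\lambda\,\frac{k!}{(2k)!}\Big(\frac{\ell^2}{\lambda}\Big)^k.$$
Since $\log((2k)!/k!)\ge\int_k^{2k}\log x\,dx=k\log(4k/e)$ and $4k\ge3n$, this is at most $2n^2(e/3)^k(\ell^2/(\lambda n))^k$. Markov's inequality gives the claim. $\square$

The second obstruction is a sharp corner of the convex hull.

**Lemma 3.2.** *Let $\epsilon\in(0,1/100)$ and $\theta\triangleq(1-\epsilon)^{1/3}/\Lambda_n$. W.h.p., the convex hull of the cities has an exterior angle of at least $\theta$. Consequently $\tau^*\ge\theta$.*

*Proof.* Let $\gamma\triangleq\epsilon/20$ and $h\triangleq\gamma\theta^2$. Define
$$V\triangleq\{x\mid\operatorname{Re}x\le-|\operatorname{Im}x|\tan(\theta/2)\},\qquad U\triangleq D\setminus(1-h+V),$$
$$T\triangleq[1-h/2,\,1-h/4]\times[-\gamma\theta/4,\,\gamma\theta/4].$$
The convex cone $V$ has opening $\pi-\theta$. For large $n$ we have $T\subset U$, and every $v\in T$ satisfies $1-h-v\in V$, whence $1-h+V\subset v+V$. So if $U$ contains exactly one city $v$, and $v\in T$, then all cities lie in $v+V$. The hull, and every tour, then turns by at least $\theta$ at $v$.

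The set $U$ is the union of two caps of $D$, centred in the directions $\pm\theta/2$. Their half-angle $\alpha$ satisfies $\cos\alpha=(1-h)\cos(\theta/2)$, so $\alpha=(1+o(1))\frac\theta2\sqrt{1+8\gamma}$. Each has area $\alpha-\sin\alpha\cos\alpha\le\frac23\alpha^3$. Hence $|U|\le(1+\epsilon)\theta^3/6$ for large $n$. Also, $n|T|\to\infty$.

For a Poisson process of intensity $n/\pi$ on $D$, the event above thus has probability
$$\frac{n|T|}{\pi}e^{-n|U|/\pi}\ge n^{-(1-\epsilon^2)/3}.$$
There are $\lfloor1/\theta\rfloor=n^{1/3-o(1)}$ disjoint rotated copies of $U$. The event fails in all of them with probability at most $\exp(-n^{\epsilon^2/3-o(1)})$. Conditioning the process to have $n$ points multiplies this bound by $O(\sqrt n)$. $\square$

## 4. CONSTRUCTION OF TOURS

**Theorem 4.1.** *Suppose Assumption 2.3 holds, and let $\epsilon\in(0,1/100)$. There are $\theta_0,c,C>0$, depending only on $\epsilon$, with the following property. If $\theta=\theta(n)\le\theta_0$ and*
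$$\rho\triangleq n\theta^3/\pi\ge2(1+4\epsilon)\log n,\tag{4.1}$$
*then w.h.p.,*

(i) *some tour has $\tau(\sigma)\le(1+8\epsilon)\theta$ and $L(\sigma)\le C\theta^{-2}(\sqrt\rho+\log n)$;*

(ii) *at least $(c\rho)^n$ tours have $\tau(\sigma)\le(1+8\epsilon)\theta$.*

The tours wind many times around the origin, and also around a second centre in order to collect the cities near the origin. We split the cities of each small cell into nearly straight chains. These are connected through ideal positions, called *nodes*, which avoid the sparsely populated cells. Finally, each node is replaced by a nearby city.

Throughout this section $n$ is large. Constants $c,C$, and implied constants, depend only on $\epsilon$.

### 4.1. Coordinates

Let $z_1\triangleq0$ and $z_2\triangleq3/10$. For $r=1,2$, *chart* $r$ assigns the coordinates $(s,y)$ to the point
$$x=z_r+\exp(-\theta^2y+\mathrm i\theta s),\qquad y\ge0.$$
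The coordinate $s$ has period $2\pi/\theta$, and is lifted to $\mathbb R$ in local calculations. Areas and slopes will refer to these coordinates. Within $D$, each city has density $\|x-z_r\|^2\rho/n$ with respect to $ds\,dy$.

For points $u,v$ with $s_u<s_v$, define
$$d(u,v)\triangleq\frac{s_u+s_v}2+\frac{y_v-y_u}{s_v-s_u}.$$
The last term is the *slope* of the edge $uv$. We fix $B\triangleq20\,000$.

**Lemma 4.2.** *If $0<s_v-s_u\le2$ and the slope of $uv$ is at most $26B$ in absolute value, then, in the plane,*
$$\arg(v-u)=\pi/2+\theta\,d(u,v)+O(\theta^2)\pmod{2\pi}.$$

*Proof.* Write $u=z_r+e^{\zeta_u}$ and $v=z_r+e^{\zeta_v}$, and let $\beta$ be the slope. Then $\zeta\triangleq\zeta_v-\zeta_u=\mathrm i\theta(s_v-s_u)(1+\mathrm i\theta\beta)$, and
$$v-u=2e^{(\zeta_u+\zeta_v)/2}\sinh(\zeta/2)=e^{(\zeta_u+\zeta_v)/2}\,\zeta\,(1+O(\theta^2)).$$
It remains to take arguments. $\square$

We choose further constants, depending only on $\epsilon$, in the following order.

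1. Take $\delta_0\in(0,\epsilon/20)$ so small that, for every edge with $\epsilon\le s_v-s_u\le1$ and absolute slope at most $25B$, changing each coordinate of $u$ and $v$ by at most $4\delta_0$ changes $d(u,v)$ by at most $\epsilon$.
2. Take $\eta\in(0,10^{-3})$ such that $1-t+t\log t\ge1-\epsilon$ for $0<t\le1000\eta$.
3. Take $P_0$ large in terms of $\epsilon$ and $\delta_0$, as required in Lemma 4.5.
4. Take $\theta_0$ small in terms of all the above.

Given $\theta$, choose $\delta\in[\delta_0/2,\delta_0]$ so that $N\triangleq2\pi/(\theta\delta)$ is a power of two. Let $P\in[P_0,P_0+1]$ be an odd multiple of $\delta$.

### 4.2. Cells

Divide each chart into *cells* $[k\delta,(k+1)\delta)\times[l\delta,(l+1)\delta)$, $l\ge0$. Each row has $N$ cells. A cell is *active* if its row meets the annulus $1/10\le\|x\|\le1$ in chart 1, or the annulus $1/5\le\|x-z_2\|\le2/5$ in chart 2. There are $O(\theta^{-3})=O(n)$ active cells.

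A city is *owned* by its cell in chart 1 if its norm is at least $1/10$, and by its cell in chart 2 otherwise. Every city thus has exactly one owner, which is active.

The *window* $W(Q)$ of an active cell $Q$ is the union of the cells of its chart whose centres are within $3BP$ of the centre of $Q$ in both coordinates. A window has at most $\Gamma\triangleq(6BP/\delta+1)^2=O(1)$ cells, and a cell lies in at most $\Gamma$ windows of its chart. For small $\theta_0$, the windows of chart $r$ do not wrap around, and lie in $D\cap\{\|x-z_r\|\ge1/20\}$. Those of chart 2 also lie in $\{\|x\|<4/5\}$.

Separately from ownership, we decide which cities may replace the nodes of each chart. The city $a_k$ is *available* to chart 2 if $k$ is odd and $\|a_k\|<4/5$, and to chart 1 otherwise. A cell is *sparse* if it contains fewer than $\eta\rho\delta^2$ cities available to its chart. Let $Z$ be the union of the sparse cells of the chart under consideration.

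An active cell $Q$ is *clean* if $Z\cap W(Q)=\emptyset$, and *shallow* if its centre has $y<BP$. Shallow cells occur only in chart 1, next to the unit circle. Their number is $O(1/\theta)=O(n^{1/3})$.

Finally, a *$\beta$-chain* is a set of points with distinct $s$-coordinates, any two of which determine a slope within $\epsilon$ of $\beta$. Every subset of a $\beta$-chain, including the empty set, is a $\beta$-chain. Put $\eta_1\triangleq\eta\delta^2/(20P\Gamma)$.

**Lemma 4.3.** *There is a positive integer $K_0\le\min\{\eta_1\rho,\ C(\sqrt\rho+\log n)\}$ such that the following hold w.h.p.*

(i) *For every active $Q$, the area of $Z\cap W(Q)$ is less than $1000$.*

(ii) *For every shallow $Q$, this area is less than $(1-\epsilon)/6$.*

(iii) *For $r=1,2$, the cell $Q_r$ of chart $r$ containing the point $3/5$ is clean.*

(iv) *For every active $Q$ and every $\beta\in\epsilon\mathbb Z\cap[0,B]$, the cities in $Q$ can be partitioned into $K_0$ $\beta$-chains.*

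*Proof.* In a cell of a window, the expected number of available cities is at least $\omega\rho\delta^2$, where $\omega=1/1000$. This remains true if one prescribed city is deleted. In the window of a shallow cell all cities are available, and we may take $\omega=1-\epsilon$. By Lemma A.1 and the choice of $\eta$, given cells of a window, of total area $b$, are all sparse with probability at most
$$\exp(-(1-\epsilon)\omega\rho b).\tag{4.2}$$

A window has only $O(1)$ sets of cells. By (4.1), the probability that (i) fails is therefore $O(ne^{-(1-\epsilon)\rho})=O(1/n)$. The probability that (ii) fails is
$$O\big(n^{1/3}e^{-(1-\epsilon)^3\rho/6}\big)=o(1),$$
because $(1-\epsilon)^3(1+4\epsilon)>1$. By (4.2), a given active cell fails to be clean with probability at most $Ce^{-c\rho}$. This gives (iii).

For (iv), use the coordinates $y-(\beta-\epsilon)s$ and $(\beta+\epsilon)s-y$. The $\beta$-chains are the chains of the resulting coordinatewise order. Each cell lies in a coordinate rectangle whose $(s,y)$-area is $O(1)$. By Lemma A.2, a partition into $k$ chains fails to exist with probability at most $(C\rho/k^2)^k$. Take
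$$k=K_0\triangleq\lceil C'\sqrt\rho+\tfrac14\eta_1\log n\rceil,$$
with the constant $C'$ so large that $C\rho/k^2\le e^{-8/\eta_1}$. The failure probability is then at most $n^{-2}$, and a union bound applies. Finally, $K_0\le\eta_1\rho$ for large $n$ by (4.1). $\square$

We assume from here on that (i)–(iv) hold.

### 4.3. Lanes

Let $v$ be the centre of an active cell. A *lane* through $v$ consists of nodes $w_{\pm j}$, $1\le j\le P$, of one of two forms.

A *straight* lane has parameters $t\in[1/4,1/2)$ and $\beta\in[0,B]$, and nodes
$$w_{\pm j}\triangleq v\pm(t+j-1)(1,\beta).$$
A *bent* lane has parameters $\alpha\in(0,1)$ and $\epsilon<t<2\min\{\alpha,1-\alpha\}$, and nodes
$$w_j\triangleq v+\big(t+j-1,\ \alpha t-t^2/2\big),\qquad w_{-j}\triangleq v+\big({-(t+j-1)},\ (1-\alpha)t-t^2/2\big).$$
For a bent lane we put $\beta\triangleq0$. Both of its vertical offsets are positive, so it does not leave the disc.

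With $s$ measured from $v$, the values of $d$ are as follows.

| Lane | $w_{-2}w_{-1}$ | $w_{-1}v$ | $vw_1$ | $w_1w_2$ |
|---|---|---|---|---|
| straight | $\beta-t-\frac12$ | $\beta-\frac t2$ | $\beta+\frac t2$ | $\beta+t+\frac12$ |
| bent | $-t-\frac12$ | $\alpha-1$ | $\alpha$ | $t+\frac12$ |

We record three properties.

(a) Consecutive entries in a row differ by at most $1$. For bent lanes this follows from $-1<t-\alpha<\min\{\alpha,2-3\alpha\}\le1/2$, and the same with $1-\alpha$ in place of $\alpha$.

(b) The number $\beta$ lies between the two middle entries.

(c) In a straight lane, $d(w_{-1},w_1)=\beta$ differs from both outer entries by at most $1$.

Property (b) will allow us to replace $v$ by a chain, and (c) to omit it.

**Lemma 4.4.** *Every active cell $Q$ has a lane with all nodes in $W(Q)\setminus Z$. It can be taken straight unless $Q$ is shallow and not clean. If $Q$ is clean, we can take $t=1/4$ and $\beta=0$.*

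*Proof.* The clean case is immediate. Otherwise consider bent lanes if $Q$ is shallow, and straight lanes if it is not. All their nodes have $y\ge0$ and lie in $W(Q)$.

Give the parameter set the measure $t\,dt\,d\alpha$ or $t\,dt\,d\beta$, respectively. Each node is an injective function of the parameters, with absolute Jacobian at least $t$. Different nodes range over disjoint vertical strips. Consequently, the parameters for which some node lies in $Z$ have measure at most the area of $Z\cap W(Q)$.

The straight lanes have total measure $3B/32>1000$. The bent lanes have total measure at least
$$\int_0^12\min\{\alpha,1-\alpha\}^2\,d\alpha-\frac{\epsilon^2}2=\frac16-\frac{\epsilon^2}2\ge\frac{1-\epsilon}6.$$
By Lemma 4.3(i) and (ii), some lane avoids $Z$. $\square$

The number $1/6$ here is also the scaled area of the two empty caps in Lemma 3.2. This agreement makes the threshold sharp.

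### 4.4. Linking the lanes

Fix a lane for every active cell as in Lemma 4.4, and an integer $K\in[K_0,\eta_1\rho]$. Give each active cell $2K+1$ *slots*. Partition the cities that it owns into $K$ $\beta'$-chains, where $\beta'$ is within $\epsilon$ of the parameter $\beta$ of its lane. Place these chains in the first $K$ slots, leaving the others empty.

Each slot uses the lane of its cell, with one exception. An empty slot of a cell with a bent lane uses instead the lane of the nearest non-shallow cell in the same column. Thus all empty slots have straight lanes.

We order the slots of each chart cyclically. Number the active rows consecutively, and list them in the order $1,3,5,\dots,6,4,2$. Spend $(2K+1)N$ steps in each row, advancing $P/\delta$ columns at every step. As $P/\delta$ is coprime to $N$, each cell is met $2K+1$ times, once for each of its slots. From one slot to the next, $s$ increases by $P$ and the row changes by at most two.

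**Lemma 4.5.** *Let consecutive slots have lanes $(w_j)$ and $(w_j')$, and let the first slot belong to $Q$. There is a sequence of at most $3P$ nodes in $W(Q)\setminus Z$, beginning with $w_1,w_2$ and ending with $w'_{-2},w'_{-1}$, such that*

(i) *along each edge, $s$ increases by between $1/2$ and $1$, and the absolute slope is at most $25B$;*

(ii) *the values of $d$ on consecutive edges differ by at most $1+\epsilon$.*

*Proof.* Put the centres of the two lanes at $s=0$ and $s=P$. For $j\ge1$, the nodes $w_j$ and $w'_{-j}$ lie on the graphs of affine functions $g_0$ and $g_1$, with slopes in $[0,B]$. On $[0,P]$ these functions are non-negative and within $2BP+2$ of the $y$-coordinate of the centre of $Q$. In particular, $|g_0-g_1|\le5BP$ there.

The window has fewer than $J\triangleq4000/\delta_0^2$ sparse cells. For large $P_0$ there are therefore closed intervals
$$I_0\subset[3,P/3],\qquad I_1\subset[2P/3,P-3],$$
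of length $P/(4J)\ge3$, such that no point of $Z\cap W(Q)$ has $s\in I_0\cup I_1$.

Choose smooth functions $\chi,\psi:[0,P]\to[0,1]$ as follows. The function $\chi$ is $0$ on $[0,P/3]$ and $1$ on $[2P/3,P]$, with $|\chi'|\le4/P$ and $\chi''=O(P^{-2})$. The function $\psi$ is $0$ to the left of $I_0$ and to the right of $I_1$, and $1$ between these intervals, with $\psi'=O(J/P)$ and $\psi''=O(J^2/P^2)$. The implied constants in this proof are absolute. For $b\in[0,1000]$, set
$$g\triangleq(1-\chi)g_0+\chi g_1+b\psi.$$
For large $P_0$, the graph of $g$ lies in $W(Q)$, and
$$|g'|\le25B,\qquad|g''|=O(B/P+J^2/P^2)\le\epsilon.$$

All nodes will be on this graph. Between $I_0$ and $I_1$ we place them at $s\in u+\mathbb Z$, where $u\in[0,1)$. As functions of $(u,b)$, these nodes preserve area and have disjoint ranges. By Lemma 4.3(i), some choice of $(u,b)$ puts all of them outside $Z$.

To the left of $I_0$ we use the nodes $w_j$, and to the right of $I_1$ the nodes $w'_{-j}$. At each end of $I_0$ and $I_1$, continue the adjacent progression of abscissae to its first point inside the interval. The two remaining gaps have length at least $1$, so they can be divided into equal steps of length in $[1/2,1]$. All nodes now avoid $Z$, and (i) holds.

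For consecutive abscissae $s_1<s_2<s_3$, the mean value theorem for divided differences shows that $d$ changes by $\frac12(s_3-s_1)(1+g''(\xi))$ for some $\xi$. This gives (ii). $\square$

### 4.5. Placing the cities

*Proof of Theorem 4.1.* Link all consecutive slots by Lemma 4.5. From now on, "node" means a node of one of these links, counted with multiplicity. A cell contains at most $3P(2K+1)\Gamma\le9P\Gamma K$ nodes of its chart.

**Two cycles.** For $r=1,2$, choose a city $q_r\in Q_r$ available to chart $r$, and move it to the last slot of $Q_r$. Mark $q_1$, $q_2$, and one city in every slot that has a bent lane. A cell of a window contains at most $K+2$ marked cities.

Go through the nodes in a fixed order. Assign to each an unmarked, as yet unassigned city that lies in its cell and is available to its chart. The cell is not sparse, and
$$9P\Gamma K+K+2\le10P\Gamma K\le\eta\rho\delta^2/2.$$
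There are thus at least $\eta\rho\delta^2/2$ choices at every step. Call the chosen cities *connectors*, and delete them from their slots. Because of the marks, slots with bent lanes remain non-empty.

In each chart, traverse the slots in their cyclic order. Visit the cities of a slot by increasing $s$, and then the connectors of the following link. We obtain two disjoint directed cycles which together visit every city once.

**Turning angles.** Give each edge a *nominal value*. Inside a slot, this is the parameter $\beta$ of the lane, when $s$ is measured from its centre. For any other edge it is the value of $d$ obtained by replacing each connector by its node, and each city in a slot by the centre of its cell.

By the choice of $\delta_0$ and of the chains, the actual value of $d$ is within $3\epsilon$ of the nominal one. By (a)–(c) and Lemma 4.5, consecutive nominal values differ by at most $1+\epsilon$. Lemma 4.2 therefore bounds every turning angle by
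$$(1+7\epsilon)\theta+O(\theta^2)\le(1+8\epsilon)\theta.$$

**Merging the cycles.** Exchanging the successors of $q_1$ and $q_2$ produces a single cycle. To check its angles, write a point near $3/5$ as $\frac35e^{\zeta_1}=z_2+\frac3{10}e^{\zeta_2}$. Then $e^{\zeta_2}=2e^{\zeta_1}-1$, so that
$$|\zeta_2-2\zeta_1|\le2|\zeta_1|^2,\qquad|\zeta_1-\zeta_2/2|\le2|\zeta_2|^2.$$
It follows that, in either chart, the coordinates of both $q_1$ and $q_2$ are within $3\delta$ of those of $3/5$. In chart $r$ they are hence within $4\delta$ of the centre of $Q_r$.

By the choice of $\delta_0$, the new edge entering either successor still has $d$ within $\epsilon$ of the old nominal value. The angle bound at the successors thus persists. The point $3/5$ has $s=0$ in both charts. At each $q_r$, the incoming and outgoing edges consequently have nominal values $\delta/2-1/8$ and $\delta/2+1/8$. By Lemma 4.2, the turning angle there is at most $(1/4+2\epsilon)\theta+O(\theta^2)\le\theta$.

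**Length.** Along each of the two cycles $s$ increases, by $P$ per slot in total. An edge along which $s$ increases by $\Delta$ has Euclidean length $O(\theta\Delta)$, and the two new edges have length $O(\theta)$. There are $O(K\theta^{-3})$ slots, so the tour has length $O(K\theta^{-2})$. Taking $K=K_0$ proves (i).

**Counting.** Now take $K=\lfloor\eta_1\rho\rfloor$. Let $M\triangleq\lceil16/(\epsilon\eta_1)\rceil=O(1)$ and $K'\triangleq\lfloor K/M\rfloor\ge\eta_1\rho/(2M)$. Cut each clean cell into $M$ horizontal strips of height $\delta/M$. Reserve for each strip its own $K'$ slots among the slots $K+1,\dots,2K$, which have so far been empty.

Two cities in the same strip are *rivals* if their $s$-coordinates differ by less than $\delta/(\epsilon M)$. A subset of a strip containing no pair of rivals is a $0$-chain. Call a city *regular* if its owner is clean and it has at most $K'/2$ rivals there.

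Given the position of a city, the expected number of other cities in the region that would make them its rivals is at most $2\rho\delta^2/(\epsilon M^2)\le K'/4$. By Lemma A.1 and (4.2), the city is irregular with probability at most $Ce^{-c\rho}$. By Markov's inequality, w.h.p. at most $n/\log\rho$ cities are irregular.

After choosing the connectors, go through the unmarked regular cities that are not connectors, in order of index. Move each to a reserved slot of its strip that contains none of its rivals. There are at least $K'/2$ choices each time. Clean cells have straight lanes with $\beta=0$, so every outcome obeys the angle bound already proved.

Counting the connectors too, every run of this procedure makes at least $n-n/\log\rho-2$ choices. Each has at least $c_1\rho\ge1$ alternatives, for a constant $c_1\in(0,1)$. The number of outcomes is therefore at least
$$(c_1\rho)^{n-n/\log\rho-2}\ge(c_1\rho/e)^n\rho^{-2}.$$
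The nodes and slots are met in a fixed order. Hence the tour, read from $q_1$, together with the set of connectors determines all the choices. At most $2^n$ outcomes thus give the same permutation. Since $\rho\le n$, claim (ii) follows. $\square$

## 5. CONSEQUENCES FOR THE REFORMULATIONS

*Proof of Theorem 2.5.* Choose $\epsilon\in(0,1/100)$ with $(1+8\epsilon)(1+4\epsilon)^{1/3}\le1/\kappa$, and set
$$\theta\triangleq\min\Big\{\theta_0,\ \frac1{(1+8\epsilon)\lambda}\Big\}.$$
Then (4.1) holds for large $n$, and $\theta$ lies between two constant multiples of $1/\lambda$. The tours of Theorem 4.1 have $\tau(\sigma)\le1/\lambda$, so they belong to $\mathcal T_\lambda$ by Lemma 2.2. This proves (iv), and gives $\#\mathcal T_\lambda\ge(c_2n/\lambda^3)^n$ for some constant $c_2\in(0,1)$.

The upper bound in (ii) is part of Lemma 2.2. Lemma 3.1 with $\ell=n/\lambda$ then completes (i), and with $\ell=\sqrt{n\lambda}$ it completes (ii). With $\ell=c_2n/(2\lambda)$, it bounds the number of tours in $\mathcal T_\lambda$ of length at most $\ell$ by
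$$(c_2/2)^{2n-2}(n/\lambda^3)^{n-1}\le2^{-n}(c_2n/\lambda^3)^n.$$
This proves (iii), with $c=c_2/2$. $\square$

*Proof of Theorem 2.4.* Theorem 2.5 gives $\lambda^*\ge\kappa\Lambda_n$ w.h.p., for every $\kappa<1$. Lemma 3.2 gives $\tau^*\ge(1-\epsilon)^{1/3}/\Lambda_n$ w.h.p., for every small $\epsilon>0$. Both limits follow from $\lambda^*=1/(2\sin(\tau^*/2))$. $\square$

For the first reformulation, these tours are the worst of all local minimisers, up to a constant factor.

**Corollary 5.1.** *Under the hypotheses of Theorem 2.5, w.h.p. the supremum of $f_{\rm KM}+\lambda f_{\rm TSP}$ over all its local minimisers, whether tours or not, lies in $[cn,n]$. Its global minimum is $O(\sqrt{n\lambda})$.*

*Proof.* The lower bound follows from Theorem 2.5(iii). Let $\bar p$ be any local minimiser, and let $p_{i(k)}$ be a point closest to $a_k$. The convex function
$$G(\bar q)\triangleq\sum_k\|a_k-q_{i(k)}\|+\lambda f_{\rm TSP}(\bar q)$$
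majorises the objective and agrees with it at $\bar p$. Thus $\bar p$ minimises $G$ locally, and hence globally. It follows that $G(\bar p)\le G(0)\le n$.

For the last claim, let $\bar p$ traverse a regular $j\times j$ grid in $[-1,1]^2$ row by row, where $j=\lfloor\sqrt{n/(2\lambda)}\rfloor$, repeating the last point as needed. The objective is then $O(n/j+\lambda j)=O(\sqrt{n\lambda})$. $\square$

**Remark 5.2.** A tour satisfying the strict inequality of Lemma 2.2 also satisfies it for every smaller $\lambda$. The tours counted above therefore stay strict local minimisers throughout any subsequent decrease of the penalty, as in the path-following heuristic of [14], Section 5.5.

**Remark 5.3.** At $\lambda=1$ the angle condition is $\tau(\sigma)\le\pi/3$. Using this in the proof of Lemma 3.1 bounds the expectation by $3n\big(e\ell^2/(6(n-1))\big)^{n-1}$. Hence w.h.p. every tour in $\mathcal T_1$ is longer than $1.48\sqrt n$. For comparison, the empirical, unproved value $0.7124$ of the planar TSP constant [11] puts the optimum at about $1.26\sqrt n$.

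## 6. CONCLUSIONS

For random cities in a disc, a larger penalty does not single out the good tours. A sufficiently large constant $\lambda$ removes all tours within a given factor of the optimum from the set of local minimisers. Superexponentially many long tours remain up to any fixed proper fraction of $(n/(2\pi\log n))^{1/3}$.

We have not counted the local minimisers that are not tours, nor determined which minimiser a particular algorithm reaches from a given initial iterate. We also leave open other domains and dimensions, the limiting distribution of $\lambda^*$, and whether the term $\lambda^2\log n$ in Theorem 2.5(iv) can be dropped.

## APPENDIX A: LEMMAS ON RANDOM POINTS

The first lemma is the usual Chernoff bound. The second combines Dilworth's theorem with the familiar first-moment estimate for monotone subsequences; *cf.* [10].

**Lemma A.1.** *Let $X$ be a sum of independent indicator variables. If $\mathbb EX\ge\mu$ and $0<t<1$, then $\mathbb P(X\le t\mu)\le e^{-\mu(1-t+t\log t)}$. If $\mathbb EX\le\mu$, then $\mathbb P(X\ge2\mu)\le(e/4)^\mu$.*

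*Proof.* For $u>0$ we have $\mathbb Eu^X\le e^{(u-1)\mathbb EX}$. Apply Markov's inequality with $u=t$ and with $u=2$. $\square$

**Lemma A.2.** *Let $Q$ be a measurable subset of an axis-parallel rectangle $R$. Suppose that each of $n$ independent points has density at most $\mu/(n|R|)$ on $Q$. With probability at least $1-(e^2\mu/k^2)^k$, the points in $Q$ can be partitioned into at most $k$ chains of the coordinatewise order.*

*Proof.* The antichains occupy a fraction $1/k!$ of $R^k$. The expected number of $k$-element antichains in $Q$ is thus at most
$$\binom nk\frac{(\mu/n)^k}{k!}\le\frac{\mu^k}{(k!)^2}\le\Big(\frac{e^2\mu}{k^2}\Big)^k.$$
By Dilworth's theorem [7], a finite partially ordered set with no $k$-element antichain can be partitioned into fewer than $k$ chains. $\square$
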